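# Sharp Bounds on the Individual Sample Mutual Information of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual sample mutual information (ISMI) $I(W;Z_i)$ bounds the generalization error of deterministic learning algorithms, but its value for empirical risk minimization (ERM) is known only in isolated examples. Here it is determined within a factor $1+\frac{1}{2(n-1)}$, where $n$ is the sample size, whenever the loss is a Gaussian process of finite rank. The hypothesis class, the regularizer and the dimension are arbitrary. It follows that an ERM with $d$ degrees of freedom satisfies $I(W;Z_i)\ge\frac d2\log\frac n{n-1}$, with equality only if it is a relabeled projection of the sample mean. It is also shown that the information in one sample controls the information in every proper subset of the samples, with the best constant. On symmetric classes, the ISMI bound matches the true generalization error up to a factor $1+\frac1{4(n-1)}$ in every dimension. Finally, lower bounds proportional to $d/n$ are proved for smooth non-Gaussian data and, asymptotically, for general losses.

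## I. Introduction

Information-theoretic bounds relate the generalization error of a learning algorithm to what its output reveals about the training data [1], [2]. A deterministic algorithm with a continuous output reveals an infinite amount about the whole dataset. Bu, Zou and Veeravalli [3] observed that it may still reveal little about each sample, and that this suffices for generalization. Their motivating algorithm was ERM. This paper asks how much an ERM reveals about one sample.

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be i.i.d. with distribution $\mu$. For a loss $\ell$ and a hypothesis $w\in\mathcal W$, write $L_\mu(w)=\mathbb E[\ell(w,Z)]$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. An algorithm with output $W$ has generalization error
$$\mathrm{gen}(\mu,P_{W|S})=\mathbb E[L_\mu(W)-L_S(W)],$$
and it is an ERM if $W$ minimizes $L_S$. We mainly study losses of the form
$$\ell(w,z)=a(w)-\langle w,z\rangle+c(z),\qquad w\in\mathcal W\subseteq\mathbb R^m,\quad z\in\mathbb R^m. \tag{1}$$
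Neither $\mathcal W$ nor $a$ needs to be convex or smooth, and $a$ may include a regularizer that depends on $n$. For Gaussian $Z$, (1) represents every loss that is a Gaussian process of finite rank, once each hypothesis is identified with its coefficient vector.

### Main Contributions and Related Works

Our starting point is the following bound.

**Lemma 1** ([3, Proposition 1]). *If $\ell(w,Z)$ is $R$-sub-Gaussian for every $w\in\mathcal W$, then*
$$|\mathrm{gen}(\mu,P_{W|S})|\le\frac1n\sum_{i=1}^n\sqrt{2R^2I(W;Z_i)}. \tag{2}$$

Two instances of (1) are worked out in [3]. For the mean of Gaussian samples in $\mathbb R^d$, the ISMI equals $\frac d2\log\frac n{n-1}$, whatever the variance. For a Gaussian process indexed by the circle, it is computed by numerical integration. These examples suggest two questions. Can any ERM with a $d$-dimensional output reveal less than the sample mean? And what is the ISMI for a general Gaussian process?

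We answer both. Let $d$ be the expected number of independent linear equations that the output imposes on the data (Definition 1), and let $\Delta=n\,\mathbb E\|\mathbb E[Z_1|W]-\mathbb EZ\|^2$. For every ERM with loss (1) and Gaussian data, we prove that $\Delta\ge d$ and
$$\frac d2\log\frac n{n-1}+\frac{\Delta-d}{2n}\ \le\ I(W;Z_i)\ \le\ \frac\Delta2\log\frac n{n-1}. \tag{3}$$
We also prove that $I(W;Z_1,\dots,Z_k)$ is a concave function of $\log\frac n{n-k}$. The weaker inequality $I(W;Z_i)\ge\Delta/(2n)$ is a standard consequence of the variational formula for relative entropy (cf. [1]). The upper bound and the comparison with $d$ are properties of minimizers, and both can fail for other deterministic algorithms (Remark 4).

Earlier work has sharpened the generalization bounds for the two examples above [4]–[6], and has shown that the Gibbs algorithm with bounded loss and fixed temperature has ISMI $O(1/n^2)$ [7]. Livni [8] and Haghifam et al. [9] construct convex learning problems on which individual sample bounds are large. The result of [8] covers all accurate algorithms, on a distribution chosen to defeat the algorithm. Our lower bound concerns ERM, but it holds on every problem in the class and has the optimal constant. Bounds based on subsets of samples are studied in [10], [11]. For general algorithms, single samples do not control even pairs [12].

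The closest result to the lower bound in (3) is the monotonicity of entropy along the central limit theorem, due to Artstein, Ball, Barthe and Naor [13]. It can be read as saying that the mean of real samples with finite variance and entropy has ISMI at least $\frac12\log\frac n{n-1}$. That theorem fixes the algorithm and varies the distribution, whereas (3) fixes the distribution and varies the algorithm.

Our proof has two steps. First, conditioning on a minimizer multiplies the density of the data by a log-concave factor on an affine subspace. In smooth problems this factor is the determinant in the Kac–Rice formula; see, e.g., [14]. Without smoothness, Caravenna and Daneri [15] proved that conditional densities exist. Log-concavity is known for the related decompositions induced by Lipschitz maps [16], [17]. We give a direct proof for minimizers by optimal transport. The second step applies a monotonicity property of strongly log-concave measures due to Eldan and Mikulincer [18].

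Section II contains definitions and known tools. Section III proves the main results, and Section IV gives examples. Section V treats non-Gaussian data and general losses.

## II. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Z^k=(Z_1,\dots,Z_k)$. Differential entropy is denoted by $h$, with $h=-\infty$ for a law without a density.

For the loss (1), we assume that $\mu$ has a density and a mean, and that $L_S$ attains its minimum for every dataset. Set
$$X=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\mathbb EZ),\qquad a_n(w)=\sqrt n\,\big(a(w)-\langle w,\mathbb EZ\rangle\big).$$
Minimizing $L_S$ amounts to maximizing $\langle w,X\rangle-a_n(w)$. The function
$$\varphi(x)=\max_{w\in\mathcal W}\{\langle w,x\rangle-a_n(w)\}$$
is finite and convex, and every maximizer is a subgradient. Hence $W=\nabla\varphi(X)$ almost surely. We write $\varphi^*$ for the Legendre dual of $\varphi$.

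**Definition 1.** The *cell* of $w$ is the closed convex set $K_w=\{x:w\in\partial\varphi(x)\}$. The *degrees of freedom* and the *explained variance* of the ERM are
$$d=m-\mathbb E[\dim K_W],\qquad \Delta=\mathbb E\big\|\mathbb E[X|W]\big\|^2 .$$

The cell $K_W$ consists of the values of $X$ for which $W$ would be a minimizer. By symmetry among the samples, $\Delta$ agrees with the quantity in Section I.

**Remark 1.** Suppose that $W$ lies almost surely on a $j$-dimensional $C^1$ manifold without boundary, contained in $\mathcal W$, along which $a$ is differentiable. The first-order condition imposes $j$ independent linear equations on $X$, so $d\ge j$. Without any smoothness, $d\ge j$ whenever $P_W$ vanishes on all sets of Hausdorff dimension at most $j-1$. Indeed, $K_w=\partial\varphi^*(w)$, and the set where a maximal monotone map on $\mathbb R^m$ has values of dimension at least $r$ has Hausdorff dimension at most $m-r$ [19].

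We use three known results.

**Lemma 2** (Borell [20]). *Let $\lambda$ be a nonzero locally finite Borel measure on $\mathbb R^m$ such that*
$$\lambda\big((1-\alpha)A_0+\alpha A_1\big)\ge\lambda(A_0)^{1-\alpha}\lambda(A_1)^\alpha \tag{4}$$
*for all compact $A_0,A_1$ and $\alpha\in(0,1)$. Then $\lambda$ has a log-concave density with respect to Lebesgue measure on the affine hull of its support.*

**Lemma 3** ([21, Proposition 9.3.9]). *Let $P_U,Q_0,Q_1$ have bounded, compactly supported densities on $\mathbb R^m$. Let $T_j$ be the Brenier map from $P_U$ to $Q_j$, so that $(U,T_j(U))$ maximizes the expected inner product among couplings of $P_U$ and $Q_j$. Then, for $\alpha\in(0,1)$,*
$$h\big((1-\alpha)T_0(U)+\alpha T_1(U)\big)\ge(1-\alpha)h(Q_0)+\alpha h(Q_1).$$

For a random vector $\xi$ with finite variance and an independent $N\sim\mathcal N(0,I_m)$, let
$$C_\gamma=\mathrm{Cov}(\xi\mid\sqrt\gamma\,\xi+N),\qquad \mathrm{mmse}(\gamma)=\mathbb E[\operatorname{tr}C_\gamma],\qquad u(s)=e^s\,\mathrm{mmse}(e^s-1).$$
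The I-MMSE identity [22] reads
$$I(\xi;\sqrt\gamma\,\xi+N)=\frac12\int_0^{\log(1+\gamma)}u(s)\,ds. \tag{5}$$
The next lemma restates the argument of [18, Proposition 1, Lemma 3 and Corollary 10] in this notation.

**Lemma 4.** *Suppose that $\xi$ has density $g(x)e^{-\|x\|^2/2}$ on an affine subspace of dimension at most $r$, where $g$ is log-concave. Then $0\le u'(s)\le r-u(s)$.*

*Proof.* Given $\sqrt\gamma\,\xi+N$, the density of $\xi$ is a log-concave function times $e^{-(1+\gamma)\|x\|^2/2}$. By the Brascamp–Lieb inequality [23], the eigenvalues of $\Gamma=(1+\gamma)C_\gamma$ lie in $[0,1]$. At most $r$ of them are nonzero. The identity $\mathrm{mmse}'(\gamma)=-\mathbb E[\operatorname{tr}C_\gamma^2]$, which is the trace of [18, (16)] after a change of time, gives
$$u(s)=\mathbb E[\operatorname{tr}\Gamma],\qquad u'(s)=\mathbb E[\operatorname{tr}(\Gamma-\Gamma^2)]$$
at $\gamma=e^s-1$. The claim follows from $0\le x-x^2\le1-x$ on $[0,1]$. ∎

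## III. Bounding $I(W;Z_i)$ for ERM

We first describe the conditional law of the data given the minimizer, and then use it to bound the information.

### A. Conditioning on a Minimizer

If $W$ takes finitely many values, conditioning on $W=w$ restricts $X$ to the convex set $K_w$. In general the cells have probability zero, and the conditional law depends on how neighboring cells fit together. The following theorem covers both cases.

**Theorem 1.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex, let $X$ have a continuous positive density $p$, and let $W=\nabla\varphi(X)$. For $P_W$-almost every $w$, the law $P_{X|W=w}$ has density $p\,g_w$ on an affine subspace of dimension at most $\dim K_w$, where $g_w$ is log-concave.*

*Proof.* *Step 1: interpolation within cells.* Fix $\alpha\in(0,1)$. Let $Q_0,Q_1$ have bounded, compactly supported densities, and suppose that $\nabla\varphi$ maps both to the same law $\nu$. We claim that there is a coupling $(X_0,X_1)$ of $Q_0$ and $Q_1$ for which $X_\alpha=(1-\alpha)X_0+\alpha X_1$ satisfies
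$$h(X_\alpha)\ge(1-\alpha)h(Q_0)+\alpha h(Q_1),\qquad \nabla\varphi(X_\alpha)\sim\nu. \tag{6}$$

The law $\nu$ has compact support because $\varphi$ is locally Lipschitz. Let $U\sim\nu$, and let $U_\epsilon$ be $U$ plus independent noise that is uniform on the ball of radius $\epsilon$. Let $X_j^\epsilon$ be the image of $U_\epsilon$ under the Brenier map to $Q_j$.

We can also couple $U$ with $X_j'\sim Q_j$ so that $U=\nabla\varphi(X_j')$. Optimality of the Brenier map then gives
$$\mathbb E\langle U,X_j^\epsilon\rangle\ge\mathbb E\langle U,X'_j\rangle-O(\epsilon)=\int\varphi\,dQ_j+\mathbb E[\varphi^*(U)]-O(\epsilon).$$
All these variables are bounded. Along a sequence $\epsilon\to0$, the triple $(U,X_0^\epsilon,X_1^\epsilon)$ therefore converges in law to a triple $(U,X_0,X_1)$ with
$$\mathbb E\big[\varphi(X_j)+\varphi^*(U)-\langle U,X_j\rangle\big]\le0,\qquad j=0,1.$$
The integrand is nonnegative, and it vanishes exactly when $X_j\in K_U$. Thus $X_0,X_1\in K_U$ almost surely, and so $X_\alpha\in K_U$.

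Entropy is upper semicontinuous under weak convergence on a compact set, so Lemma 3 gives the inequality in (6). In particular $X_\alpha$ has a density. Hence $\varphi$ is almost surely differentiable at $X_\alpha$, and $\nabla\varphi(X_\alpha)=U$. This proves the claim.

*Step 2: the inequality (4) on each cell.* Define the locally finite measures
$$\lambda_w(dx)=P_{X|W=w}(dx)/p(x).$$
For almost every $w$, $\lambda_w$ is carried by $\{\nabla\varphi=w\}\subseteq K_w$. Moreover, $\int\lambda_w\,P_W(dw)$ is Lebesgue measure.

Fix compact sets $A_0,A_1$, and put $A_\alpha=(1-\alpha)A_0+\alpha A_1$. Let $F$ be any Borel set with $P_W(F)>0$ on which $\lambda_w(A_0)$ and $\lambda_w(A_1)$ are bounded away from zero. Put $\nu=P_W(\cdot\mid F)$ and
$$q_j(x)=\frac{\mathbf 1\{x\in A_j,\ \nabla\varphi(x)\in F\}}{P_W(F)\,\lambda_{\nabla\varphi(x)}(A_j)},\qquad j\in\{0,\alpha,1\}.$$
For $j=0,1$, this is a bounded probability density. It is mapped to $\nu$ by $\nabla\varphi$, and its entropy is
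$$\log P_W(F)+\int\log\lambda_w(A_j)\,\nu(dw).$$

Apply Step 1 to $q_0$ and $q_1$. The resulting $X_\alpha$ has a density, lies in $A_\alpha$, and satisfies $\nabla\varphi(X_\alpha)\sim\nu$. The set of $x\in A_\alpha$ with $\lambda_{\nabla\varphi(x)}(A_\alpha)=0$ is Lebesgue null. Hence $\lambda_w(A_\alpha)>0$ for $\nu$-almost every $w$, and $q_\alpha$ is a probability density too. By nonnegativity of relative entropy,
$$h(X_\alpha)\le-\mathbb E[\log q_\alpha(X_\alpha)]=\log P_W(F)+\int\log\lambda_w(A_\alpha)\,\nu(dw).$$
Combining this with (6), we obtain
$$\int_F\log\frac{\lambda_w(A_\alpha)}{\lambda_w(A_0)^{1-\alpha}\lambda_w(A_1)^\alpha}\,P_W(dw)\ge0 .$$
Since $F$ was arbitrary, $\lambda_w$ satisfies (4) for this choice of $A_0,A_1,\alpha$, for almost every $w$.

Outside one null set of $w$, (4) therefore holds for all rational $\alpha$ and all finite unions of closed rational boxes. Approximating compact sets from outside extends it to all compact sets and all $\alpha$. Lemma 2 completes the proof. ∎

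### B. Two-Sided Bound for Gaussian Data

For $1\le k<n$, write
$$s_k=\log\frac n{n-k}.$$
We take the covariance of $Z$ to be $I_m$. Any nonsingular covariance reduces to this case by a linear change of $z$ and $w$.

**Theorem 2.** *Let $Z\sim\mathcal N(z_0,I_m)$, and let $W$ be an ERM for a loss of the form (1). Then $d\le\Delta$, and the following statements hold.*

1. *For $1\le k<n$,*
$$\frac d2\,s_k+(\Delta-d)\frac k{2n}\ \le\ I(W;Z^k)\ \le\ \frac\Delta2\,s_k. \tag{7}$$
2. *There is a concave function $J$ with $J(0)=0$ and $I(W;Z^k)=J(s_k)$. In particular,*
$$I(W;Z^k)\le\frac{s_k}{s_1}\,I(W;Z_1). \tag{8}$$
3. *We have $I(W;Z_1)=\frac d2\log\frac n{n-1}$ if and only if $W$ is almost surely a one-to-one function of a rank-$d$ linear projection of the sample mean.*

*The sample mean attains equality throughout (7) and (8).*

*Proof.* Let $Y=k^{-1/2}\sum_{i\le k}(Z_i-z_0)$. The conditional law of $X$ given $Z^k$ depends only on $Y$, so $I(W;Z^k)=I(W;Y)$. The pair $(X,Y)$ is jointly Gaussian, and $Y$ is a constant multiple of $\sqrt\gamma X+N$, where $\gamma=k/(n-k)$ and $N$ is standard Gaussian and independent of $X$. Note that $\log(1+\gamma)=s_k$.

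Let $u_w$ be the function $u$ associated with $P_{X|W=w}$. Since $W$ is a function of $X$, the chain rule and (5) give
$$I(W;Z^k)=I(X;Y)-I(X;Y|W)=\frac12\int_0^{s_k}\delta(s)\,ds, \tag{9}$$
where $\delta(s)=m-\mathbb E[u_W(s)]$. By the law of total variance,
$$\delta(0)=m-\mathbb E[\operatorname{tr}\mathrm{Cov}(X|W)]=\Delta.$$

By Theorem 1, Lemma 4 applies to almost every $u_w$ with $r=r_w=\dim K_w$. Thus $r_w-u_w$ is nonnegative and nonincreasing, and
$$r_w-u_w(s)\ge e^{-s}\big(r_w-u_w(0)\big).$$
Since $\delta(s)=d+\mathbb E[r_W-u_W(s)]$, it follows that $\Delta\ge d$, that $\delta$ is nonincreasing, and that
$$d+e^{-s}(\Delta-d)\le\delta(s)\le\Delta.$$
Substituting into (9) and using $\int_0^{s_k}e^{-s}ds=k/n$ proves parts 1 and 2. For the sample mean, the cells are points and $d=\Delta=m$, so all the inequalities are equalities.

For part 3, sufficiency follows from the case of the sample mean in dimension $d$. Conversely, equality forces $\Delta=d$ by (7). Hence $u_w\equiv r_w$ for almost every $w$. Given $W=w$, the vector $X$ then lies in the $r_w$-dimensional affine hull of $K_w$, has total variance $r_w$, and by (5) attains the Gaussian channel capacity $\frac{r_w}2\log(1+\gamma)$. It is therefore a nondegenerate Gaussian on that hull. As $K_w$ is closed, $K_w=x_w+L_w$ for a linear subspace $L_w$.

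Take $v\in L_w$ and any $w'$ with $\varphi^*(w')<\infty$. For every real $\tau$,
$$\langle w',x_w+\tau v\rangle-\varphi^*(w')\le\varphi(x_w+\tau v)=\varphi(x_w)+\tau\langle w,v\rangle,$$
so $\langle w',v\rangle=\langle w,v\rangle$. Since $\varphi=\varphi^{**}$, we get $\varphi(x+v)=\varphi(x)+\langle w,v\rangle$ for all $x$. Thus every cell is invariant under translation by $L_w$, and $L_w$ is the same subspace $L$ for almost every $w$. It follows that $W$ and the projection of $X$ onto $L^\perp$ determine each other, and that $\dim L^\perp=d$. ∎

**Remark 2.** Since $1\le ns_1\le1+\frac1{2(n-1)}$, (7) gives
$$\frac{\Delta}{2n}\le I(W;Z_i)\le\Big(1+\frac1{2(n-1)}\Big)\frac\Delta{2n}. \tag{10}$$
Also, $\Delta=m-\min_\chi\mathbb E\|X-\chi(W)\|^2$, where the minimum is over measurable functions. Evaluating the ISMI thus reduces to a least-squares regression, with a relative error that does not depend on $m$, $\mathcal W$ or $a$.

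**Remark 3.** The bound based on subsets of size $k$ is $\sqrt{2R^2I(W;Z^k)/k}$, and it is never smaller than (2) [10]. For $k\le n/2$ we have $s_k/(ks_1)\le2\log2$. By (8), all these bounds are then within a factor $\sqrt{2\log2}<1.18$ of (2).

**Remark 4.** It matters that $W$ is a minimizer. Take $m=1$ and $W=|X|$, which is deterministic and has a density. Then $\Delta=0<I(W;Z_1)$, so the upper bound in (7) fails. The Hermite expansion shows that the $\chi^2$-information between $W$ and $Z_1$ is $\sum_{j\ge1}n^{-2j}$. Hence, for every $n\ge2$,
$$I(W;Z_1)\le\frac1{n^2-1}<\frac12\log\frac n{n-1},$$
and this algorithm reveals less than the sample mean.

## IV. Examples

We extend the two examples of [3] and then consider nonlinear regression.

### A. Estimating the Mean under Constraints

Let $Z\sim\mathcal N(z_0,\sigma^2I_m)$, and let $W$ minimize $\frac1n\sum_i\|w-Z_i\|^2+\mathrm{pen}(w)$ over $\mathcal W$. After rescaling, this loss has the form (1).

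If $\mathcal W=\mathbb R^m$ and the penalty is differentiable, then $d=\Delta=m$. The ISMI is exactly that of the sample mean, however strong the penalty.

If $\mathcal W$ is the set of $p\times q$ matrices of rank at most $\rho\le\min(p,q)$ and there is no penalty, then $W$ has rank $\rho$ almost surely. Remark 1 and Theorem 2 give
$$I(W;Z_i)\ge\frac{\rho(p+q-\rho)}2\log\frac n{n-1}$$
for every true mean, noise level and sample size.

### B. Gaussian Process

Let $Z\sim\mathcal N(0,I_m)$ and $\ell(w,z)=-\langle w,z\rangle$, with $\mathcal W$ compact. The loss is $R$-sub-Gaussian for $R=\max_{w\in\mathcal W}\|w\|$. By (10), the ISMI bound $B=\sqrt{2R^2I(W;Z_1)}$ satisfies
$$R\sqrt{\Delta/n}\ \le\ B\ \le\ \Big(1+\frac1{4(n-1)}\Big)R\sqrt{\Delta/n}. \tag{11}$$
On symmetric classes, the left side is the true generalization error.

**Proposition 1.** *Suppose that a compact group of orthogonal matrices acts transitively on $\mathcal W$. Suppose also that the only vectors in $\operatorname{span}\mathcal W$ fixed by the stabilizer of $w\in\mathcal W$ are the multiples of $w$. Then*
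$$\mathrm{gen}(\mu,P_{W|S})\le B\le\Big(1+\frac1{4(n-1)}\Big)\mathrm{gen}(\mu,P_{W|S}).$$

*Proof.* Let $b(w)=\mathbb E[X|W=w]$. The component of $X$ orthogonal to $\operatorname{span}\mathcal W$ is independent of $W$, so $b$ takes values in this span. For each group element $O$, the pair $(OW,OX)$ has the same law as $(W,X)$. Averaging over the group gives a version of $b$ with $b(Ow)=Ob(w)$.

The two assumptions now imply that $b(w)=\kappa w$ for a single constant $\kappa$. Thus $\Delta=\kappa^2R^2$ and $\kappa R^2=\mathbb E\langle W,X\rangle\ge0$. Therefore
$$\mathrm{gen}(\mu,P_{W|S})=\frac{\mathbb E\langle W,X\rangle}{\sqrt n}=R\sqrt{\Delta/n},$$
and (11) applies. ∎

For the unit circle, $\Delta=(\mathbb E\|X\|)^2=\pi/2$. The quantity integrated numerically in [3, Section IV-B] therefore satisfies
$$\frac\pi{4n}\le I(W;Z_i)\le\frac\pi4\log\frac n{n-1}.$$

The proposition applies with the same factor to spheres and cubes of any dimension. It also covers the following classes:

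- Principal component analysis: the matrices $P-\frac\rho pI_p$, with $P$ an orthogonal projection of rank $\rho$. The stabilizer fixes only combinations of $P$ and $I_p$, and the span is traceless.
- Random assignment: the matrices $\Pi-\frac1p\mathbf 1\mathbf 1^\top$, with $\Pi$ a permutation matrix. Conjugation by permutations fixes only combinations of $I_p$ and $\mathbf 1\mathbf 1^\top$, and the span has zero row sums.
- Ground states of the Sherrington–Kirkpatrick model: the vectors $(\epsilon_j\epsilon_l)_{j<l}$, with $\epsilon\in\{\pm1\}^p$. Sign changes act transitively on the class, and permutations act transitively on the pairs $\{j,l\}$.

### C. Nonlinear Least Squares

Theorem 1 also applies when the samples are not identically distributed. Fix inputs $x_1,\dots,x_n$, and let $Y_i=f^*(x_i)+\sigma\xi_i$ with $\xi\sim\mathcal N(0,I_n)$. Let $\hat\theta$ be a global minimizer, assumed to exist for all responses, of
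$$\sum_{i=1}^n\big(Y_i-f_\theta(x_i)\big)^2+\mathrm{pen}(\theta).$$
The model $f_\theta$ is arbitrary and may be a neural network. Expanding the square shows that the vector $W$ of fitted values equals $\nabla\varphi(\xi)$ for a convex $\varphi$ on $\mathbb R^n$. Put $d=n-\mathbb E[\dim K_W]$.

If the model and penalty are differentiable in $\theta\in\mathbb R^p$, the first-order condition shows that $d$ is at least the expected rank of the Jacobian $(\nabla_\theta f_{\hat\theta}(x_i))_{i\le n}$.

**Proposition 2.** *In this setting,*
$$\sum_{i=1}^n\Big(1-e^{-2I(\hat\theta;Y_i)}\Big)\ge d,\qquad\text{and hence}\qquad\frac1n\sum_{i=1}^nI(\hat\theta;Y_i)\ge\frac12\log\frac n{n-d}.$$

*Proof.* Data processing and the Gaussian maximum entropy bound give
$$I(\hat\theta;Y_i)\ge I(W;\xi_i)\ge-\tfrac12\log\mathbb E[\mathrm{Var}(\xi_i|W)].$$
By Theorem 1 and Lemma 4, $\sum_i\mathrm{Var}(\xi_i|W)\le\dim K_W$ almost surely. This proves the first inequality, and Jensen's inequality gives the second. ∎

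Ordinary least squares with a full-rank design attains equality in the first inequality, where the summands are the leverage scores.

## V. Non-Gaussian Data and General Losses

The upper bound (8) cannot hold for all distributions. Let $W$ be the mean of three independent uniform points on the unit circle. Then $I(W;Z_1)=h(Z_1+Z_2+Z_3)-h(Z_2+Z_3)$ is finite, whereas $I(W;Z^2)=\infty$. The lower bound is more robust, and we extend it in two directions.

### A. Smooth Sub-Gaussian Densities

**Theorem 3.** *Let $Z$ have density $e^{-V}$ on $\mathbb R^m$, where $V$ is $C^2$ and $\nabla^2V\preceq\beta I_m$. Suppose that $\langle v,Z\rangle$ is $\sigma$-sub-Gaussian for every unit vector $v$. Then every ERM for a loss of the form (1) satisfies*
$$\sum_{i=1}^nI(W;Z_i)\ge\frac d{2\sigma\sqrt\beta}.$$

*Proof.* The bound on the Hessian gives, for every $v\in\mathbb R^m$,
$$1=\int e^{-V(z-v)}dz\ge e^{-\beta\|v\|^2/2}\,\mathbb E\big[e^{\langle v,\nabla V(Z)\rangle}\big].$$
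Thus $\nabla V(Z)$ is centered and $\sqrt\beta$-sub-Gaussian in every direction. Write $\bar V(S)=\sum_iV(Z_i)$. Integration by parts yields
$$\mathbb E\langle\nabla\bar V(S),S-\mathbb ES\rangle=nm. \tag{12}$$

Regard $\varphi(X)$ as a convex function of $S\in\mathbb R^{nm}$. Its gradient is $n^{-1/2}(W,\dots,W)$, and its cells have the same codimensions as the cells $K_w$. By Theorem 1, given $W=w$, the dataset has density $q=e^{-\bar V}g$ on an affine subspace of dimension $r\le nm-(m-\dim K_w)$, with $g$ log-concave.

Write $\mathbb E_w$ for the conditional expectation. Put $b=\mathbb E_wS$ and $S_\epsilon=S-\epsilon(S-b)$ for $\epsilon\in(0,1)$. A change of variables gives
$$\mathbb E_w\big[q(S_\epsilon)/q(S)\big]\le(1-\epsilon)^{-r}. \tag{13}$$
The point $b$ lies in the relative interior of $\{g>0\}$, so $\log g$ has a supergradient $v$ there. By concavity,
$$\log g(S_\epsilon)-\log g(S)\ge\epsilon\big(\log g(b)-\log g(S)\big)\ge-\epsilon\langle v,S-b\rangle.$$
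Together with the bound on the Hessian, this gives
$$\log\frac{q(S_\epsilon)}{q(S)}\ge\epsilon\langle\nabla\bar V(S)-v,\,S-b\rangle-\frac{\beta\epsilon^2}2\|S-b\|^2 .$$
Apply Jensen's inequality to (13), divide by $\epsilon$, and let $\epsilon\to0$. We obtain $\mathbb E_w\langle\nabla\bar V(S),S-b\rangle\le r$. Averaging over $w$ and subtracting from (12) gives
$$d\le\sum_{i=1}^n\mathbb E\big\langle\mathbb E[\nabla V(Z_i)|W],\ \mathbb E[Z_i|W]-\mathbb EZ\big\rangle. \tag{14}$$

Let $D_i(w)=D(P_{Z_i|W=w}\|\mu)$. The variational formula for relative entropy, applied to the two sub-Gaussian vectors, gives
$$\|\mathbb E_w\nabla V(Z_i)\|\le\sqrt{2\beta D_i(w)},\qquad\|\mathbb E_wZ_i-\mathbb EZ\|\le\sqrt{2\sigma^2D_i(w)}.$$
Hence the right side of (14) is at most $2\sigma\sqrt\beta\sum_iI(W;Z_i)$. ∎

For isotropic Gaussian data, $\sigma\sqrt\beta=1$, and the sample mean shows that the constant $\frac12$ is the best one valid for all $n$. The theorem does not require log-concave data. If $Z$ is any signal of norm at most $M$ plus independent $\mathcal N(0,\tau^2I_m)$ noise, then it applies with $\sigma\sqrt\beta=\sqrt{1+M^2/\tau^2}$.

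### B. General Losses

For losses outside the class (1), a rescaled ERM often converges in law to the minimizer of a Gaussian process of finite rank. The lower bound passes to this limit.

**Proposition 3.** *Let $W_n$ be the output of an algorithm on $n$ samples from an arbitrary distribution. Let $\psi(Z)\in\mathbb R^m$ have mean zero and identity covariance, and put $X_n=n^{-1/2}\sum_i\psi(Z_i)$. Suppose that some function $T_n$ of $W_n$ satisfies*
$$(T_n,X_n)\to(\nabla\varphi(G),G)\quad\text{in law},$$
*where $G\sim\mathcal N(0,I_m)$ and $\varphi:\mathbb R^m\to\mathbb R$ is convex. Then, with $d$ and $\Delta$ computed for the limit,*
$$\liminf_{n\to\infty}\sum_{i=1}^nI(W_n;Z_i)\ge\frac\Delta2\ge\frac d2 .$$

*Proof.* Fix a bounded continuous $\chi:\mathbb R^m\to\mathbb R^m$ and a bounded centered $\tilde\psi$ with $\mathbb E\|\tilde\psi(Z)-\psi(Z)\|^2\le\eta^2$. Apply the variational formula, conditionally on $W_n$, to $n^{-1/2}\langle\chi(T_n),\tilde\psi(Z_i)\rangle$. Expanding the cumulant generating function to second order and summing over $i$ gives
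$$\sum_iI(W_n;Z_i)\ge\mathbb E\langle\chi(T_n),X_n\rangle-\eta\sup\|\chi\|-\frac{(1+\eta)^2}2\mathbb E\|\chi(T_n)\|^2-O(n^{-1/2}).$$
The vectors $X_n$ are uniformly integrable. Letting $n\to\infty$ and then $\eta\to0$ gives the lower bound
$$\mathbb E\langle\chi(T),G\rangle-\tfrac12\mathbb E\|\chi(T)\|^2,\qquad T=\nabla\varphi(G).$$
This tends to $\Delta/2$ as $\chi(T)\to\mathbb E[G|T]$ in $L^2$. Finally, $\Delta\ge d$ by Theorem 1 and Lemma 4, as in the proof of Theorem 2. ∎

An asymptotically linear estimator of $p$ parameters with nonsingular limiting covariance satisfies the assumption with $\varphi(x)=\|x\|^2/2$ and $d=p$. This includes the logistic regression of [3, Section VI]. The bound $\sqrt{I(W;Z_1)/2}$ estimated there is therefore at least $(\frac12-o(1))\sqrt{p/n}$.

## VI. Conclusions

For ERM with a Gaussian loss process of finite rank, the ISMI is determined by the explained variance $\Delta$ up to a factor $1+\frac1{2(n-1)}$. Among all such ERMs with the same degrees of freedom, the sample mean reveals the least about each sample. Consequently, the ISMI bound (2) is nearly exact on symmetric classes, and no constraint or regularizer brings it below $R\sqrt{d/n}$. We have not determined whether a bound $\sum_iI(W;Z_i)\ge c\,d$, with a universal $c>0$, holds for the losses (1) under every data density and at every sample size.
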